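# A Short Proof That Base Working Sets Suffice for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposition method for support vector regression may optimize over a selected base set of variables, or over the larger set that also contains their partners. Liao, Lin, and Lin proved that, after finitely many iterations, every solution of the smaller sub-problem solves the larger one. We give a short, self-contained proof. It rests on one inequality: the violation of the optimality condition is at most the distance travelled by the gradient in the previous $2l$ iterations, where $l$ is the number of data. The proof never examines a limit of the iterates, so it does not need the original assumption that they converge.

## 1 Introduction

Let $(x_1,z_1),\ldots,(x_l,z_l)$ be training data with real targets $z_i$, and let $Q$ be their positive semidefinite kernel matrix. For parameters $C>0$ and $\epsilon\ge 0$, support vector regression (Vapnik 1998) leads to the problem

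$$
\begin{aligned}
\min\quad & \tfrac12(\alpha-\alpha^*)^TQ(\alpha-\alpha^*)+\epsilon\sum_{i=1}^l(\alpha_i+\alpha_i^*)+\sum_{i=1}^l z_i(\alpha_i-\alpha_i^*)\\
\text{subject to}\quad & \sum_{i=1}^l(\alpha_i-\alpha_i^*)=0,\qquad 0\le\alpha_i,\alpha_i^*\le C.
\end{aligned}
\tag{1.1}
$$

Each iteration of a decomposition method selects a few variables, the *base set*. The *base approach* minimizes over these variables alone (Collobert and Bengio 2001). The *pair approach* first enlarges the selection to the *pair set*, which contains both $\alpha_i$ and $\alpha_i^*$ whenever either was selected (Shevade et al. 2000; Laskov 2000).

The main theorem of Liao, Lin, and Lin (2002), Theorem 3.6 of their manuscript, says that this enlargement eventually gains nothing. Suppose the base approach generates an infinite sequence converging to an optimal solution, and that this solution satisfies a condition recalled in Section 3. Then, in all sufficiently late iterations, a solution of the base sub-problem also solves the pair sub-problem.

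Their proof is the only one we know of. It imports two theorems from Lin (2001b): the maximal violation of the Karush-Kuhn-Tucker (KKT) condition tends to zero, and certain variables reach their final bounds after finitely many iterations. It then obtains a contradiction from a case analysis at the limit and estimates along a subsequence. The proof below obtains the first imported theorem from a short count. It does not need the second theorem, the case analysis, or the subsequence. The only result from optimization that it quotes is the KKT condition itself.

The idea of counting indices over $2l$ consecutive iterations comes from the convergence proof of Lin (2001a), which works near a limit point and assumes that small principal submatrices of $Q$ are positive definite. For working sets of size two, Lin (2002) removed that assumption. Related counts for size two appear in Chen, Fan, and Lin (2006) and López and Dorronsoro (2012). For larger sets, Palagi and Sciandrone (2005) avoid the assumption by adding a proximal term, and Takahashi and Nishi (2006) prove finite termination under a relaxed KKT condition. Our simplification is to count relative to a level that no signed gradient component has recently crossed. This gives an explicit inequality for any working set size and any positive semidefinite $Q$.

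Section 2 describes the algorithm. Section 3 proves the main theorem and, for completeness, the companion result of Liao, Lin, and Lin on two-element sets. Section 4 discusses what else the argument gives.

## 2 Working Set Selection

Put $n=2l$ and $a=(\alpha,\alpha^*)\in R^n$. Let $y_t=1$ for $t\le l$ and $y_t=-1$ for $t>l$. Problem (1.1) minimizes a convex quadratic $f(a)$ subject to $y^Ta=0$ and $0\le a_t\le C$. Its Hessian is

$$H=\begin{bmatrix}Q&-Q\\-Q&Q\end{bmatrix}.$$

Call $F_t(a)=-y_t\nabla f(a)_t$ the *score* of index $t$. For $1\le i\le l$, differentiation gives $F_i(a)=-(Q(\alpha-\alpha^*))_i-z_i-\epsilon$ and

$$F_{i+l}(a)=F_i(a)+2\epsilon. \tag{2.1}$$

This identity is also the starting point of Liao, Lin, and Lin (2002).

The indices at which $y_ta_t$ has room to increase, and those at which it has room to decrease, form the sets

$$
\begin{aligned}
U(a)&=\{t\le l: a_t<C\}\cup\{t>l: a_t>0\},\\
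L(a)&=\{t\le l: a_t>0\}\cup\{t>l: a_t<C\}.
\end{aligned}
$$

Both are nonempty when $a$ is feasible. Define

$$m(a)=\max_{t\in U(a)}F_t(a),\qquad M(a)=\min_{t\in L(a)}F_t(a).$$

For a feasible $a$ and a nonempty index set $B$, the *sub-problem on $B$* minimizes $f$ over the feasible points that agree with $a$ outside $B$. By the KKT condition, $a$ solves this sub-problem if and only if some number $b$ satisfies

$$F_t(a)\le b\ \text{ for } t\in B\cap U(a),\qquad F_t(a)\ge b\ \text{ for } t\in B\cap L(a). \tag{2.2}$$

We may then take $b$ to be the score of an index in $B$: use the largest score in $B\cap U(a)$, or the smallest score in $B$ if that intersection is empty. Taking $B=\{1,\ldots,n\}$ shows that $a$ solves (1.1) exactly when $m(a)\le M(a)$.

The base approach starts from a feasible $a^0$. Write $F^k,U_k,L_k,m_k,M_k$ for the above quantities at $a^k$. As long as $m_k>M_k$, the rule of Joachims (1998) selects nonempty sets $I_k\subseteq U_k$ and $J_k\subseteq L_k$ such that:

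- $I_k$ consists of the indices of $U_k$ with the highest scores;
- $J_k$ consists of the indices of $L_k$ with the lowest scores;
- every score in $I_k$ exceeds every score in $J_k$.

Ties are broken arbitrarily. In Liao, Lin, and Lin (2002) each set has at most $q/2$ elements for a fixed even $q$, but we need no restriction on the sizes. The base set is $B_k=I_k\cup J_k$, and $a^{k+1}$ is any solution of the sub-problem on $B_k$ at $a^k$. The third property gives

$$M_k\le F^k_t\le m_k\qquad\text{for all } t\in B_k. \tag{2.3}$$

The indices $i$ and $i+l$ are *partners*. An index, or its variable, is *added* in iteration $k$ if it lies outside $B_k$ and its partner lies in $B_k$. The pair set consists of $B_k$ and the added indices. Added variables have the same values in $a^k$ and $a^{k+1}$.

The next fact is essentially Theorem 4.1 of Lin (2001a). We use it only for the companion result on two-element sets.

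**Theorem 2.1** *If $\epsilon>0$ and $a^0=0$, then in every iteration $a_i^ka_{i+l}^k=0$ for all $i\le l$, and all added variables are zero.*

**Proof.** Assume that the products vanish at $a^k$. If $i+l$ is added and $a^k_{i+l}>0$, then $a_i^k=0$, so $i\in I_k$. This is impossible, because the unselected index $i+l\in U_k$ has a higher score. If $i$ is added and $a_i^k>0$, then likewise $i+l\in J_k$, although the unselected index $i\in L_k$ has a lower score. Thus the added variables are zero.

A product can therefore become positive only if both partners lie in $B_k$. But then lowering both variables of $a^{k+1}$ by the same small amount would reduce $f$, contrary to the choice of $a^{k+1}$. Induction completes the proof. $\square$

## 3 Number of Exceptional Iterations

Call iteration $k$ *exceptional* if $a^{k+1}$ does not solve the sub-problem on the pair set. All solutions of the base sub-problem have the same objective value and are feasible for the pair sub-problem. So in an iteration that is not exceptional, all of them solve the pair sub-problem.

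We begin with a test for a single iteration and apply it to two-element base sets. We then turn to base sets of any size.

**Lemma 3.1** *Iteration $k$ is not exceptional if all added variables are zero and $|F_s^{k+1}-F_t^{k+1}|\le2\epsilon$ for all $s,t\in B_k$.*

**Proof.** Take $b$ satisfying (2.2) for $a^{k+1}$ and $B_k$, and equal to a score in $B_k$. Then $|F_t^{k+1}-b|\le2\epsilon$ for all $t\in B_k$.

An added index $i+l$ has a zero variable, so it is not in $U_{k+1}$. Its score is $F_i^{k+1}+2\epsilon\ge b$. Similarly, an added index $i\le l$ is not in $L_{k+1}$, and its score is $F_{i+l}^{k+1}-2\epsilon\le b$. Hence the same $b$ satisfies (2.2) on the pair set. $\square$

This already yields the companion result, on which the rest of the section does not depend.

**Theorem 3.2** (Liao, Lin, and Lin 2002) *If $a^0=0$, $|B_k|=2$, and $m_k-M_k\le2\epsilon$, then iteration $k$ is not exceptional.*

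**Proof.** Since $m_k>M_k$, we have $\epsilon>0$. Write $I_k=\{s\}$ and $J_k=\{t\}$. Let $g(v)$ be the objective value after $y_sa_s^k$ is increased by $v$ and $y_ta_t^k$ is decreased by $v$. Small positive $v$ are feasible and $g'(0)=M_k-m_k<0$, so the step taken is some $\bar v>0$. Convexity and the optimality of $\bar v$ give

$$-2\epsilon\le g'(0)\le g'(\bar v)=F_t^{k+1}-F_s^{k+1}\le0.$$

Now apply Theorem 2.1 and Lemma 3.1. $\square$

From here on, the starting point and the sizes of the base sets are arbitrary, and the sequence $\{a^k\}$ is infinite. We need to show that $m_k-M_k\to0$. Continuity does not give this even for a convergent sequence, since $m$ and $M$ can jump when a variable reaches a bound. Instead we compare $m_k-M_k$ with the movement of the scores,

$$d_k=\|F^{k+1}-F^k\|_1 .$$

**Theorem 3.3** *For every $k\ge n$,*

$$m_k-M_k\le d_{k-n}+\cdots+d_{k-1}. \tag{3.1}$$

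**Proof.** The right-hand side is the total length of the closed intervals with endpoints $F_t^h$ and $F_t^{h+1}$, for $1\le t\le n$ and $k-n\le h<k$. If (3.1) fails, some $c\in(M_k,m_k)$ lies in none of these intervals. The indices then split into a set $P$ whose scores stay above $c$ and a set $N$ whose scores stay below $c$, at all times $h=k-n,\ldots,k$. Define

$$V_h=(P\cap U_h)\cup(N\cap L_h).$$

Since $M_k<c<m_k$, the set $V_k$ meets both $P$ and $N$. We claim that, for $k-n\le h<k$,

$$\text{if } V_{h+1} \text{ meets both } P \text{ and } N, \text{ then } V_{h+1}\subsetneq V_h. \tag{3.2}$$

Outside $B_h$ no variable changes, so $V_h$ and $V_{h+1}$ agree there. By (2.2) at $a^{h+1}$, the set $V_{h+1}\cap B_h$ cannot meet both $P$ and $N$. Assume that it misses $P$. The other case is the same, with $(P,U,I)$ and $(N,L,J)$ exchanged and the order of the scores reversed.

Take $s\in V_{h+1}\cap P$. Then $s\notin B_h$, so $s$ is an unselected member of $U_h$. Every score in $I_h$ is therefore at least $F_s^h>c$, which gives $I_h\subseteq P$. This has two consequences.

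- *Some index leaves.* The nonempty set $I_h$ lies in $P\cap U_h\subseteq V_h$. It also lies in $P\cap B_h$, which is disjoint from $V_{h+1}$.
- *No index enters.* We have $V_{h+1}\cap B_h\subseteq N\cap B_h=N\cap J_h\subseteq V_h$.

This proves (3.2). A superset of $V_k$ still meets both $P$ and $N$, so we can apply (3.2) for $h=k-1,\ldots,k-n$ in turn:

$$\emptyset\ne V_k\subsetneq V_{k-1}\subsetneq\cdots\subsetneq V_{k-n}.$$

Thus $|V_{k-n}|>n$, although there are only $n$ indices. $\square$

**Corollary 3.4** *As $k\to\infty$, $d_k\to0$ and $m_k-M_k\to0$.*

**Proof.** By (3.1) and $m_k>M_k$, it suffices to show that $d_k\to0$. This is immediate under the original assumption that $\{a^k\}$ converges.

Without that assumption, put $p^k=a^k-a^{k+1}$. The point $a^k$ is feasible for the sub-problem solved by $a^{k+1}$, so $\nabla f(a^{k+1})^Tp^k\ge0$. Hence

$$f(a^k)-f(a^{k+1})=\nabla f(a^{k+1})^Tp^k+\tfrac12(p^k)^THp^k\ge\tfrac12\|H^{1/2}p^k\|_2^2. \tag{3.3}$$

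The values $f(a^k)$ are nonincreasing and bounded below. Therefore $H^{1/2}p^k\to0$, and so $d_k=\|Hp^k\|_1\to0$. $\square$

We can now prove the main theorem.

**Theorem 3.5** *Let $\epsilon>0$. For all sufficiently large $k$, every solution of the sub-problem on the base set also solves the sub-problem on the pair set.*

**Proof.** By Corollary 3.4, all sufficiently large $k$ satisfy

$$m_k-M_k+d_k<2\epsilon. \tag{3.4}$$

We check the two conditions of Lemma 3.1 for such a $k$. By (2.3), two scores in $B_k$ differ by at most $m_k-M_k$ before the step, and hence by less than $2\epsilon$ after it.

If $i+l$ is added, then (2.1) and (2.3) give $F^k_{i+l}\ge M_k+2\epsilon>m_k$. So $i+l\notin U_k$, which means $a^k_{i+l}=0$. If $i\le l$ is added, then $F_i^k\le m_k-2\epsilon<M_k$. So $i\notin L_k$, which means $a_i^k=0$. $\square$

**Remark.** Liao, Lin, and Lin assume that $a^k$ converges to an optimal $\hat a$ with $M(\hat a)\ne m(\hat a)+2\epsilon$, and their proof uses $\epsilon>0$ implicitly. Theorem 3.5 contains their statement even if $\epsilon=0$ is formally allowed there, because their assumptions force $\epsilon>0$.

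To see this, note that $a^k\ne\hat a$ and $y^T(a^k-\hat a)=0$. So there are indices $s,t$ with $y_sa_s^k<y_s\hat a_s$ and $y_ta_t^k>y_t\hat a_t$. Then $s\in U_k\cap L(\hat a)$ and $t\in L_k\cap U(\hat a)$, which gives

$$m_k-M_k\ge F_s^k-F_t^k\ge M(\hat a)-m(\hat a)-\|F^k-F(\hat a)\|_1 .$$

Corollary 3.4 holds for all $\epsilon\ge0$, so $M(\hat a)\le m(\hat a)$. Optimality gives the reverse inequality. Their condition on $\hat a$ thus says exactly that $\epsilon\ne0$.

## 4 Conclusions and Discussions

The main theorem comes down to a comparison of two distances. The scores of partners are always $2\epsilon$ apart, while (3.1) confines the scores of the base set to an interval whose length tends to zero. Once the interval is short and the scores move little, the multiplier of the base sub-problem also serves for the pair sub-problem. This holds for any positive semidefinite kernel matrix, any feasible starting point, and base sets of varying size.

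The same argument bounds the number of exceptional iterations. Let $\lambda$ be the largest eigenvalue of $H$, and let $D$ be the difference between $f(a^0)$ and the optimal value. Since $d_k^2\le n\lambda\|H^{1/2}p^k\|_2^2$, inequality (3.3) gives $\sum_k d_k^2\le2n\lambda D$. An exceptional $k\ge n$ violates (3.4), so (3.1) and the Cauchy-Schwarz inequality give

$$d_{k-n}^2+\cdots+d_k^2\ge\frac{4\epsilon^2}{n+1}.$$

Each $d_h^2$ occurs in at most $n+1$ of these sums. For $\epsilon>0$, the number of exceptional iterations is therefore at most

$$n+\frac{n(n+1)^2\lambda D}{2\epsilon^2}.$$

We do not claim that this bound is sharp.

Like the original theorem, these results compare the two sub-problems at the iterates of the base approach, with each sub-problem solved exactly. For experiments in which the two approaches are run separately, see Liao, Lin, and Lin (2002).
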